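\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ox}{\bar x}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf A Short Convergence Proof for Derivative-Free Methods under Global and Local Lipschitz Continuity of Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

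\noindent{\small{\bf Abstract.} Khanh, Mordukhovich, and Tran introduced two derivative-free methods for smooth minimization, one with constant and one with backtracking stepsize. They proved stationarity of accumulation points and, under the Kurdyka--\L ojasiewicz property, convergence of the iterates with explicit rates. We give one short, self-contained proof for both methods. A count of the rejected steps yields a descent inequality, from which stationarity is immediate. Convergence of the iterates follows from the monotonicity of a truncated potential, and the rates follow by summation. Two of the original hypotheses on the backtracking method turn out to be unnecessary: the vanishing of the manually controlled errors, and the boundedness of the iterates in the Kurdyka--\L ojasiewicz theorem.\\[1ex]
{\bf Key words:} derivative-free optimization, finite differences, backtracking, Kurdyka--\L ojasiewicz property, convergence rates}

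\section{Introduction}

Consider the problem
\begin{equation}\label{problem}
\text{minimize}\quad f(x)\quad\text{over }\;x\in\R^n,
\end{equation}
where $f$ is $\mathcal C^1$-smooth and only its values can be computed. Khanh, Mordukhovich, and Tran \cite{kmt} solve \eqref{problem} by gradient descent with {\em approximate gradients}, such as finite differences, whose sampling radius adapts to the size of the gradient. Their method DFC, with constant stepsize, requires $\nabla f$ to be {\em globally} Lipschitz continuous. Their method DFB, with backtracking, requires only {\em local} Lipschitz continuity. The main results of \cite{kmt} are its global convergence Theorems~4.3, 5.4, and 5.5. They give stationarity of accumulation points, and convergence with rates under the {\em Kurdyka--\L ojasiewicz} (KL) property. The work is continued in \cite{kmt25,ckmt}; our numbering and comparisons refer to \cite{kmt}.

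The original analysis treats the two methods separately. For DFB, it first shows that the method cannot stall. It then proves by contradiction, through the mean value theorem, that the approximate gradients accumulate at zero, and transfers this to each accumulation point by a subsequence lemma from \cite{irg}. Another argument by contradiction shows that the parameters stabilize when the iterates are bounded. For both methods, the KL conclusions are imported from \cite{ama} and \cite{irg}.

We replace these steps by two observations.
\begin{itemize}
\item For each bounded set there is a stepsize $s>0$ such that, apart from finitely many rejected steps, every iteration in that set uses a stepsize of at least $s$. This follows from a direct count, shared by both methods (Proposition~\ref{key}).
\item If the distance to an accumulation point is {\em truncated} and added to the desingularized function value, the sum is eventually nonincreasing, wherever the iterates go (Proposition~\ref{KL}). It tends to zero along a subsequence, so it tends to zero. This removes the induction that traps the iterates in a ball in the usual KL proofs, such as \cite[Lemma~2.6]{abs} and \cite[Theorem~1]{bmmn}.
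\end{itemize}
All the auxiliary facts are proved below, so the argument uses no result from the optimization literature.

Several ingredients are known. The KL bound on the length of a step is \L ojasiewicz's argument in the discrete form of Absil, Mahony, and Andrews \cite{ama}. Our potential without the truncation is essentially the quantity required to be small at the start of the induction in \cite{abs} and in \cite[Section~6]{kmt}; we have not met the truncated form elsewhere. The rates for the iterates go back to Attouch and Bolte \cite{ab}, and their derivation by integrating $1/\psi^2$ follows Frankel, Garrigos, and Peypouquet \cite{fgp}; see also \cite{bmmn}. Bounding stepsizes only near an accumulation point is the approach of Kanzow and Mehlitz \cite{km} and of Jia, Kanzow, and Mehlitz \cite{jkm} for proximal gradient methods with exact gradients. Counting rejected steps is standard in complexity analysis. For related finite-difference methods with globally Lipschitz gradients, such counts and stepsize bounds appear in \cite{grapiglia,lst}.

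Section~\ref{sec:prelim} contains the facts that do not depend on the algorithms. Section~\ref{sec:methods} recalls the methods and proves their common descent estimate, and Section~\ref{sec:global} deduces the main theorems. As a supplement, Section~\ref{sec:local} recovers the local convergence theorem of \cite{kmt}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $f\colon\R^n\to\R$ is $\mathcal C^1$-smooth, $\norm{\cdot}$ is the Euclidean norm, and $\B(x,\rho)$ is an open ball. We write $f\in\mathcal C^{1,1}_L$ if $\nabla f$ is $L$-Lipschitz on $\R^n$, and $f\in\mathcal C^{1,1}$ if $\nabla f$ is Lipschitz on every bounded set. A sequence converges {\em linearly} if its distance to the limit is $\mathcal O(\lambda^k)$ for some $\lambda\in(0,1)$; see Remark~\ref{linear}.

We begin with the usual descent lemma for an inexact gradient.

\begin{Lemma}\label{descent}
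Let $\mu>2$ and $\mu\norm{g-\nabla f(x)}\le\norm g$. If $\nabla f$ is $L$-Lipschitz on the segment $[x,x-tg]$ and $0\le t\le\frac{\mu-2}{\mu L}$, then $f(x)-f(x-tg)\ge\frac t2\norm g^2$.
\end{Lemma}

\begin{proof}
For $u\in[0,t]$ we have $\norm{\nabla f(x-ug)-g}\le(\mu^{-1}+Lu)\norm g$. Hence
\[
f(x)-f(x-tg)=\int_0^t\langle\nabla f(x-ug),g\rangle\,du\ge t\Big(1-\frac1\mu-\frac{Lt}2\Big)\norm g^2\ge\frac t2\norm g^2.\qedhere
\]
\end{proof}

The next lemma is a form of Ostrowski's classical result; see \cite[Section~8.3.1]{fp}.

\begin{Lemma}\label{ostrowski}
Let $\norm{x^{k+1}-x^k}\to0$, and let $A$ be the set of accumulation points of $\{x^k\}$. If $K\subset A$ is nonempty and compact and $A\setminus K$ is closed, then $\dist(x^k,K)\to0$. In particular, $K=A$.
\end{Lemma}

\begin{proof}
For every small $\varepsilon>0$, the compact shell $\{x\mid\varepsilon\le\dist(x,K)\le2\varepsilon\}$ misses $A$, so the sequence visits it only finitely often. For large $k$, the steps are also too short to jump over it. Thus $\dist(x^k,K)<\varepsilon$ implies $\dist(x^{k+1},K)<\varepsilon$ for large $k$, and the premise holds infinitely often.
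\end{proof}

We use the same version of the KL property as \cite{kmt}, which comes from \cite{ama}.

\begin{Definition}\label{def KL}
The function $f$ has the {\em KL property} at $\ox$ if there are $\eta>0$, a neighborhood $U$ of $\ox$, and a nondecreasing $\psi\colon(0,\eta)\to(0,\infty)$ with $1/\psi$ integrable such that
\[
\norm{\nabla f(x)}\ge\psi\big(f(x)-f(\ox)\big)\quad\text{whenever }\;x\in U\;\text{ and }\;0<f(x)-f(\ox)<\eta.
\]
If $\psi(t)=Mt^q$ with $M>0$ and $q\in(0,1)$, we say that the property holds with {\em exponent} $q$.
\end{Definition}

Put $\varphi(t):=\int_0^t du/\psi(u)$. This function is continuous and increasing on $[0,\eta)$, and $\varphi(0)=0$. If $x\in U$ and $a:=f(x)-f(\ox)\in(0,\eta)$, then $\psi\le\norm{\nabla f(x)}$ on $(0,a]$. Therefore
\begin{equation}\label{integral}
\int_b^a\frac{du}{\psi(u)^p}\ge\frac{a-b}{\norm{\nabla f(x)}^p}\quad\text{for }\;0\le b\le a\;\text{ and }\;p=1,2.
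\end{equation}

\begin{Proposition}\label{KL}
Let $\{f(x^k)\}$ be nonincreasing, let $\nabla f(x^k)\ne0$ for all $k$, and let $\ox$ be an accumulation point of $\{x^k\}$. Suppose that there are $c>0$ and a neighborhood $\Omega$ of $\ox$ such that
\begin{equation}\label{D}
f(x^k)-f(x^{k+1})\ge c\,\norm{\nabla f(x^k)}\max\big\{\norm{x^{k+1}-x^k},\,\norm{\nabla f(x^k)}\big\}
\end{equation}
for all but finitely many $k$ with $x^k\in\Omega$. Then:

{\bf(i)} $\nabla f(\ox)=0$.

{\bf(ii)} If $f$ has the KL property at $\ox$, then $x^k\to\ox$.

{\bf(iii)} If this property holds with exponent $q\le1/2$, then $x^k\to\ox$, $\nabla f(x^k)\to0$, and $f(x^k)\to f(\ox)$ linearly. If it holds with exponent $q>1/2$, then
\begin{equation}\label{rates}
\norm{x^k-\ox}=\mathcal O\big(k^{-\frac{1-q}{2q-1}}\big),\quad
\norm{\nabla f(x^k)}=\mathcal O\big(k^{-\frac1{4q-2}}\big),\quad
f(x^k)-f(\ox)=\mathcal O\big(k^{-\frac1{2q-1}}\big).
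\end{equation}
\end{Proposition}

\begin{proof}
By monotonicity and continuity, $a_k:=f(x^k)-f(\ox)\downarrow0$. Passing to the limit in \eqref{D} along a subsequence converging to $\ox$ gives (i). Moreover, $a_k>0$ for all $k$, since \eqref{D} forces infinitely many strict decreases.

To prove (ii), take a ball $\B(\ox,\rho)\subset U\cap\Omega$. For all large $k$ with $x^k$ in this ball, \eqref{D} and the two cases of \eqref{integral} give
\begin{equation}\label{two}
\varphi(a_k)-\varphi(a_{k+1})\ge c\norm{x^{k+1}-x^k}\quad\text{and}\quad\int_{a_{k+1}}^{a_k}\frac{du}{\psi(u)^2}\ge c.
\end{equation}
We claim that the potential
\[
V_k:=c\min\big\{\norm{x^k-\ox},\rho\big\}+\varphi(a_k)
\]
satisfies $V_{k+1}\le V_k$ for all large $k$. If $x^k$ is in the ball, the first term grows by at most $c\norm{x^{k+1}-x^k}$, and the second drops by at least as much. If $x^k$ is outside, the first term already has its largest possible value, and the second does not grow. This proves the claim. Since $V_k\to0$ along a subsequence, $V_k\to0$, and so $x^k\to\ox$.

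To prove (iii), note that \eqref{D} and \eqref{two} now hold for all $k\ge N$, where we choose $N$ with $a_N<1$. Summing \eqref{two} and using \eqref{D}, we get for $k\ge N$ that
\[
c\norm{x^k-\ox}\le\varphi(a_k)=\frac{a_k^{1-q}}{M(1-q)},\qquad
c\norm{\nabla f(x^k)}^2\le a_k,\qquad
cM^2(k-N)\le\int_{a_k}^{a_N}\frac{du}{u^{2q}}.
\]
If $q\le1/2$, the integral is at most $\log(a_N/a_k)$, so $a_k\to0$ linearly. If $q>1/2$, it is at most $a_k^{1-2q}/(2q-1)$, so $a_k=\mathcal O(k^{-1/(2q-1)})$. The first two inequalities give the remaining rates.
\end{proof}

\section{Two Derivative-Free Methods and Their Common Descent Estimate}\label{sec:methods}

The definition and the algorithms in this section are those of \cite{kmt}.

\begin{Definition}\label{approx}
Given $\G\colon\R^n\times(0,\infty)\to\R^n$, consider the error bound
\begin{equation}\label{error}
\norm{\G(x,\delta)-\nabla f(x)}\le C\delta.
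\end{equation}
We call $\G$ a {\em global approximation} of $\nabla f$ if \eqref{error} holds everywhere with one constant $C>0$. We call it a {\em local approximation} if, for each bounded set $\Omega$ and each $\Delta>0$, it holds on $\Omega\times(0,\Delta]$ with some $C>0$.
\end{Definition}

Forward and central differences are the motivating examples. Both methods test a stepsize $t$ by the condition
\begin{equation}\label{test}
f(x^k-tg^k)\le f(x^k)-\beta t\norm{g^k}^2.
\end{equation}

\begin{Algorithm}[DFC]\label{DFC}\mbox{}

\noindent{\bf Step 0.} The data are a global approximation $\G$, a point $x^1$, and numbers $\delta_1,C_1,\kappa>0$, $\theta\in(0,1)$, $\mu>2$, $r>1$. Put $\beta:=\frac{\mu-2}{2\mu}$. For $k=1,2,\ldots$, perform Steps 1 and 2.

\noindent{\bf Step 1} (approximate gradient). Let $\delta_{k+1}$ be the first of $\delta_k,\theta\delta_k,\theta^2\delta_k,\ldots$ for which $g^k:=\G(x^k,\delta_{k+1})$ satisfies $\norm{g^k}>\mu C_k\delta_{k+1}$.

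\noindent{\bf Step 2} (update). If $t=\kappa/C_k$ passes \eqref{test}, put $\tau_k:=t$ and $C_{k+1}:=C_k$. If not, put $\tau_k:=0$ and $C_{k+1}:=rC_k$. Set $x^{k+1}:=x^k-\tau_kg^k$.
\end{Algorithm}

\begin{Algorithm}[DFB]\label{DFB}\mbox{}

\noindent{\bf Step 0.} The data are a local approximation $\G$, the quantities $x^1,\delta_1,C_1,\theta,\mu,r$ as above, numbers $\beta\in(0,1/2)$, $\gamma\in(0,1)$, $\bar\tau>t_1^{\min}>0$, and a positive sequence $\{\nu_k\}$. For $k=1,2,\ldots$, perform Steps 1 and 2.

\noindent{\bf Step 1} (approximate gradient). Proceed as in Algorithm~\ref{DFC}, with $g^k:=\G(x^k,\min\{\delta_{k+1},\nu_k\})$.

\noindent{\bf Step 2} (linesearch and update). Try $t=\bar\tau,\gamma\bar\tau,\gamma^2\bar\tau,\ldots$ as long as $t\ge t_k^{\min}$. If one of these passes \eqref{test}, let $\tau_k$ be the first that does, and put $C_{k+1}:=C_k$, $t_{k+1}^{\min}:=t_k^{\min}$. If none does, put $\tau_k:=0$, $C_{k+1}:=rC_k$, $t_{k+1}^{\min}:=\gamma t_k^{\min}$. Set $x^{k+1}:=x^k-\tau_kg^k$.
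\end{Algorithm}

\begin{Remark}
Step~1 terminates when $\nabla f(x^k)\ne0$: as the trial radius tends to zero, the approximate gradient tends to $\nabla f(x^k)$ and the threshold tends to zero. The factor $r$ of DFB is called $\eta$ in \cite{kmt}, where it is also required that $\nu_k\downarrow0$. We need only $\nu_k>0$, so that $g^k$ is defined.
\end{Remark}

The two methods have a common description. Call iteration $k$ {\em null} if $\tau_k=0$. If exactly $j$ null iterations precede iteration $k$, then $C_k=r^jC_1$, and $\tau_k$ is the largest element of the finite set
\[
\T_j:=\begin{cases}
\{\kappa/(r^jC_1)\}&\text{for DFC},\\
\{\bar\tau,\gamma\bar\tau,\gamma^2\bar\tau,\ldots\}\cap[\gamma^jt_1^{\min},\infty)&\text{for DFB}
\end{cases}
\]
that passes \eqref{test}, or $0$ if none does. In both cases $\min\T_j\downarrow0$ and $\beta<1/2$. Writing $\bar\tau:=\kappa/C_1$ for DFC, we have in both cases $\tau_k\le\bar\tau$ and
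\begin{equation}\label{decrease}
f(x^k)-f(x^{k+1})\ge\beta\tau_k\norm{g^k}^2=\beta\norm{g^k}\,\norm{x^{k+1}-x^k}\quad\text{for all }k.
\end{equation}
In particular, $\{f(x^k)\}$ is nonincreasing. The next proposition gives the only further information about the methods that we need.

\begin{Proposition}\label{key}
Let $\nabla f(x^k)\ne0$ for all $k$, and suppose that one of the following holds:

{\bf(a)} $\{x^k\}$ is generated by DFC, $f\in\mathcal C^{1,1}_L$, and $\Omega=\R^n$;

{\bf(b)} $\{x^k\}$ is generated by DFB, $f\in\mathcal C^{1,1}$, and $\Omega$ is any bounded set.

\noindent Then there are $s,c>0$ such that $\tau_k\ge s$ and \eqref{D} hold for all but finitely many $k$ with $x^k\in\Omega$.
\end{Proposition}

\begin{proof}
We consider only indices $k$ with $x^k\in\Omega$. Take $C$ such that \eqref{error} holds on $\Omega\times(0,\delta_1]$. Since $\delta_{k+1}\le\delta_1$, Step~1 gives
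\begin{equation}\label{relative}
\norm{g^k-\nabla f(x^k)}\le C\delta_{k+1}\le\frac{C}{\mu C_k}\norm{g^k}.
\end{equation}
Hence $\norm{\nabla f(x^k)}\le\alpha\norm{g^k}$ with $\alpha:=1+C/(\mu C_1)$. There is also one Lipschitz constant $L$ for $\nabla f$ on all the segments $[x^k,x^k-\bar\tau g^k]$. Indeed, in case (b) the first inequality in \eqref{relative} bounds $g^k$, so these segments lie in one ball. Fix $m$ so large that
\[
r^mC_1\ge C\quad\text{and}\quad s:=\min\T_m\le\frac{\mu-2}{\mu L}.
\]

We claim that $\tau_k\ge s$ unless $k$ is one of the first $m$ null iterations of the whole run. Take any other $k$, and let $j$ be the number of null iterations before it. If $j<m$, then $k$ is not null, so $\tau_k\ge\min\T_j\ge s$. If $j\ge m$, then $C_k\ge C$, so $s$ passes \eqref{test} by \eqref{relative} and Lemma~\ref{descent}. It remains to check that $s\in\T_j$. In case (b), this holds because $\T_m\subset\T_j$. In case (a), we have just seen that no iteration with $j=m$ is null, so $j$ never exceeds $m$. This proves the claim.

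Finally, if $\tau_k\ge s$, then \eqref{decrease} gives
\[
f(x^k)-f(x^{k+1})\ge\beta\norm{g^k}\max\big\{\norm{x^{k+1}-x^k},\,s\norm{g^k}\big\}.
\]
As $\norm{g^k}\ge\norm{\nabla f(x^k)}/\alpha$, we obtain \eqref{D} with $c:=\beta\min\{1/\alpha,\,s/\alpha^2\}$.
\end{proof}

\section{Global Convergence for \texorpdfstring{$\mathcal C^{1,1}_L$ and $\mathcal C^{1,1}$}{Smooth} Functions}\label{sec:global}

We can now prove the main theorems. The first one contains \cite[Theorem~4.3]{kmt}.

\begin{Theorem}\label{main DFC}
Let $f\in\mathcal C^{1,1}_L$, and let DFC generate $\{x^k\}$ with $\nabla f(x^k)\ne0$ for all $k$. Unless $f(x^k)\to-\infty$, the following hold:

{\bf(i)} $\nabla f(x^k)\to0$.

{\bf(ii)} If $f$ has the KL property at an accumulation point $\ox$ of $\{x^k\}$, then $x^k\to\ox$.

{\bf(iii)} If this property holds with exponent $q$, then $\{x^k\}$, $\{\nabla f(x^k)\}$, and $\{f(x^k)\}$ converge linearly when $q\le1/2$, and at the rates \eqref{rates} when $q>1/2$.
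\end{Theorem}

\begin{proof}
By Proposition~\ref{key}(a), inequality \eqref{D} holds for all large $k$. Its left-hand side tends to zero unless $f(x^k)\to-\infty$, which gives (i). Proposition~\ref{KL} gives (ii) and (iii).
\end{proof}

The second one contains \cite[Theorems~5.4 and~5.5]{kmt}.

\begin{Theorem}\label{main DFB}
Let $f\in\mathcal C^{1,1}$, and let DFB generate $\{x^k\}$ with $\nabla f(x^k)\ne0$ for all $k$. Denote by $A$ the set of accumulation points of $\{x^k\}$. Then:

{\bf(i)} $\nabla f$ vanishes on $A$.

{\bf(ii)} If $\{x^k\}$ is bounded, then $A$ is nonempty, compact, and connected.

{\bf(iii)} If $\ox$ is an isolated point of $A$, then $x^k\to\ox$.

{\bf(iv)} If $f$ has the KL property at some $\ox\in A$, then $x^k\to\ox$.

{\bf(v)} If this property holds with exponent $q$, then $\{x^k\}$, $\{\nabla f(x^k)\}$, and $\{f(x^k)\}$ converge linearly when $q\le1/2$, and at the rates \eqref{rates} when $q>1/2$.
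\end{Theorem}

\begin{proof}
Given $\ox\in A$, apply Propositions~\ref{key}(b) and~\ref{KL} with $\Omega=\B(\ox,1)$. This proves (i), (iv), and (v).

In (ii) and (iii), the closed set $A$ is nonempty, so $\{f(x^k)\}$ converges. By \eqref{decrease},
\[
\beta\norm{x^{k+1}-x^k}^2\le\bar\tau\big(f(x^k)-f(x^{k+1})\big)\to0.
\]
Lemma~\ref{ostrowski} with $K=\{\ox\}$ gives (iii). In (ii), the set $A$ is compact, and the same lemma shows that its only nonempty relatively open and closed subset is $A$ itself.
\end{proof}

\begin{Remark}\label{linear}
{\bf(i)} For $q>1/2$, the rates stated in \cite{kmt} for the gradients and the function values are $\mathcal O(k^{-\frac{1-q}{2q-1}})$ and $\mathcal O(k^{-\frac{2-2q}{2q-1}})$. Both follow from \eqref{rates}, since $1-q<1/2$. The sharper rate for the values is the one known for abstract descent methods \cite{fgp,bmmn}.

{\bf(ii)} Linear convergence of the iterates has to be read in the R-linear sense of Section~\ref{sec:prelim}, here and in \cite{kmt}. Take $f(x)=x^2$ for $x\ge0$ and $f(x)=\frac34x^2$ for $x<0$, which has KL exponent $1/2$ at $0$. With $\G=f'$, $\beta=1/16$, $\bar\tau=1$, and $x^1=1$, both methods generate $1,-1,\frac12,-\frac12,\ldots$, which is not Q-linearly convergent.
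\end{Remark}

\section{Local Convergence to Nonisolated Local Minimizers}\label{sec:local}

For completeness, we also derive \cite[Theorem~6.1]{kmt}. The capture argument is the one used there, shortened by means of Section~\ref{sec:prelim}. The theorem concerns the scheme GDF, which computes $g^k$ by Step~1 of Algorithm~\ref{DFB} with a prescribed sequence $\{C_k\}$ and sets $x^{k+1}:=x^k-\tau_kg^k$ with arbitrary $\tau_k\ge0$.

\begin{Theorem}\label{local}
Let $\ox$ be a local minimizer of $f$ at which $f$ has the KL property and around which $\nabla f$ is Lipschitz continuous. Fix a local approximation $\G$ and numbers $\mu>2$, $\Delta>0$. There are $\xi,T,C>0$ such that every run of GDF with $x^1\in\B(\ox,\xi)$, $\delta_1\le\Delta$, and $\tau_k\le T$, $C_k\ge C$, $\nabla f(x^k)\ne0$ for all $k$ has the following properties:

{\bf(i)} $\{x^k\}$ converges to a point $\tilde x$.

{\bf(ii)} If $\sum_k\tau_k=\infty$, then $\tilde x$ is a local minimizer and $f(\tilde x)=f(\ox)$. If moreover $\liminf_k\tau_k>0$ and the KL property holds with exponent $q$, then the rates of Proposition~{\rm\ref{KL}(iii)} hold at $\tilde x$.
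\end{Theorem}

\begin{proof}
We may assume that $f(\ox)=0$. Choose a ball $B:=\B(\ox,2\rho)\subset U$ on which $0\le f<\eta$ and $\nabla f$ is $L$-Lipschitz. By the KL property, the stationary points in $B$ are exactly the zeros of $f$ in $B$. Take $C$ such that \eqref{error} holds on $B\times(0,\Delta]$, and put $T:=\frac{\mu-2}{2\mu L}$. Choose $\xi\in(0,\rho)$ such that $V(x):=\norm{x-\ox}+4\varphi(f(x))<\rho$ on $\B(\ox,\xi)$.

Suppose that $x^k\in B$ and $V(x^k)<\rho$. As in \eqref{relative}, we have $\mu\norm{g^k-\nabla f(x^k)}\le\norm{g^k}$, whence $\frac12\norm{g^k}\le\norm{\nabla f(x^k)}\le2\norm{g^k}$. Thus $\norm{x^{k+1}-x^k}\le2TL\rho<\rho$, and $x^{k+1}\in B$. Lemma~\ref{descent} yields
\begin{equation}\label{local D}
f(x^k)-f(x^{k+1})\ge\frac{\tau_k}2\norm{g^k}^2\ge\norm{\nabla f(x^k)}\max\Big\{\frac14\norm{x^{k+1}-x^k},\,\frac{\tau_k}8\norm{\nabla f(x^k)}\Big\}.
\end{equation}
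Since $f(x^k)>0$, inequality \eqref{integral} gives $\norm{x^{k+1}-x^k}\le4\varphi(f(x^k))-4\varphi(f(x^{k+1}))$, and so $V(x^{k+1})\le V(x^k)<\rho$. By induction, these estimates hold for all $k$. The step lengths are therefore summable, and $\{x^k\}$ converges to some $\tilde x$ with $\norm{\tilde x-\ox}\le\rho$. This proves (i).

Summing \eqref{local D} gives $\sum_k\tau_k\norm{\nabla f(x^k)}^2<\infty$. If $\sum_k\tau_k=\infty$, it follows that $\nabla f(\tilde x)=0$. Hence $f(\tilde x)=0$, so $\tilde x$ minimizes $f$ over $B$, and the KL property holds at $\tilde x$ with the same $\psi$. If $\liminf_k\tau_k>0$, then \eqref{local D} implies \eqref{D} for large $k$, and Proposition~\ref{KL}(iii) applies.
\end{proof}

\begin{Remark}
Theorem~\ref{local} applies to DFC when $C_1\ge\max\{C,\kappa/T\}$ (take $\nu_k=\delta_1$), and to DFB when $C_1\ge C$ and $\bar\tau\le T$. For $f\in\mathcal C^{1,1}_L$ and $f\in\mathcal C^{1,1}$, respectively, assertion (i) and Proposition~\ref{key} give $\liminf_k\tau_k>0$. This recovers \cite[Corollaries~6.3 and~6.4]{kmt}.
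\end{Remark}

\section{Concluding Remarks}\label{sec:concl}

The global convergence theory of DFC and DFB rests on the test \eqref{test} and on the single inequality \eqref{D}. The latter is needed only at iterates near the accumulation point in question, so one never has to prove that the parameters of DFB stabilize. This is why Theorem~\ref{main DFB}(iv),(v) does not assume bounded iterates. The condition $\nu_k\downarrow0$ is unnecessary because the test in Step~1 already controls the relative error \eqref{relative}. Like the theorems of \cite{kmt}, our results concern exact function values. It would be interesting to know whether the truncated potential also shortens the analysis of nonmonotone and noisy methods.

\end{document}
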